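# Nearly Sharp Limits on Polynomial-Time Affine Gluing in Manifold Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately $K$ noisy subdomain embeddings, each known up to an affine transformation, can be glued in polynomial time. The dimension $d\ge2$ is fixed, the subdomains are arbitrary index sets connected by well-conditioned overlaps, and error is the largest subspace distance on any one subdomain. Exact data can be glued by linear algebra. We show that, for every $\eta>0$, it is NP-hard to reach a fixed constant error even when the local errors are at most $2^{-K^{1-\eta}}$. The obstacle is the aspect ratio $\kappa$ of the actual subdomains. If the local errors are at most $\epsilon$ and $K\kappa\epsilon$ is small, convex programming gives error $O(\epsilon+K\kappa^2\epsilon^2)$. When $\kappa$ and $\epsilon$ are powers of $K$ in this range and the second term dominates, that term cannot be reduced by a factor $K^\eta$ unless P = NP.

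## 1 Introduction

In manifold learning one observes noisy samples $x_i\approx f(\tau_i)$ of a $d$-dimensional manifold and asks for the parameters $T^*=[\tau_1,\ldots,\tau_N]$. The domain decomposition method of Zhang and Zha [16] covers the sample by overlapping subdomains with index sets $I_1,\ldots,I_K$. It computes an embedding $T_j$ of each subdomain, for example by LTSA [15], and glues the embeddings by affine transformations. Its analysis measures the error of $T_j$ by a distance between subspaces. For any $d\times N$ matrix $T$, put

$$\epsilon_j(T)=\mathrm{dist}\Big(\mathrm{span}[e,T_j^T],\ \mathrm{span}[e,T(:,I_j)^T]\Big),\qquad \epsilon(T)=\max_j\epsilon_j(T).\tag{1.1}$$

The numbers $\epsilon_j(T^*)$ are the local errors of [16]. We consider the following *gluing problem*: knowing that $\epsilon(T^*)\le\epsilon$, compute a $T$ with $\epsilon(T)$ small. By the triangle inequality, this is the same, up to an additive $\epsilon$, as asking that $T$ be close to an affine image of $T^*$ on every subdomain. Error $\epsilon$ is attained by $T^*$ itself, so any loss is computational.

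The error analysis in [16] treats two subdomains. Our aim is to find how far it can be extended to $K$ subdomains by any polynomial-time method. In section 2 we state the overlap condition assumed throughout. In section 3 we give an algorithm with error

$$O(\epsilon+K\kappa^2\epsilon^2),\tag{1.2}$$

provided that the actual subdomains have aspect ratio at most $\kappa$ and $K\kappa\epsilon$ is small. Without a bound on $\kappa$ it gives error $2^{O(K)}\epsilon$. Section 4 describes the construction behind our two lower bounds, which hold for $d\ge2$ if P $\ne$ NP. In section 5 we show that the factor $2^{O(K)}$ cannot be lowered to $2^{K^{1-\eta}}$. In section 6 we show that the second term of (1.2), where it dominates, is optimal up to $K^\eta$ for $\kappa$ and $\epsilon$ that are powers of $K$.

As in section 2 of [16], subdomains are arbitrary index sets. We do not claim that our hard instances arise from partitioning a nearest-neighbor graph. The lower bounds concern the worst subdomain, not a weighted mean of the $\epsilon_j$.

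Earlier analyses of alignment describe the null space and spectral gap of the alignment matrix [10, 14]. Gortler, Gotsman, Liu and Thurston [5] emphasize that exact affine registration is linear algebra, whereas Euclidean realization is NP-hard [13]. Our results show that exponentially small noise can remove this advantage. Exponential constants occur in upper bounds for a related procedure, sequential lateration [1].

The closest lower bounds known to us concern other problems. Noise makes localization from distances and angles NP-hard [2]. Placing adjacent vertices at nearly opposite points of a circle is hard with any constant gap [9]. Minimum-distortion embedding in fixed dimension is hard within polynomial factors [11]. An exponential gap needs a different mechanism from rotations, whose errors merely add along a spanning tree. We use the fact that a tiny error on a thin subdomain can produce a large shear elsewhere.

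NOTATION. The all-ones vector is $e$, and $e_k$ is the $k$-th unit vector. We write $\|\cdot\|$ for the spectral norm, $\mathrm{cond}$ for the ratio of the extreme singular values, and $\mathrm{dist}$ for the norm of the difference of orthogonal projectors. For $p,q\in\mathcal R^2$, $\det(p,q)$ is the determinant with columns $p,q$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and on the overlap parameter $\beta$ below. Inputs are rational, and time is counted in bit operations.

## 2 A Basic Lemma

Assume that each $[e,T_j^T]$ has full column rank. By Theorem 2.1 of [16], two exact embeddings determine their union precisely when this rank is still full on the overlap. We use a quantitative form of that condition. Fix a rational $\beta\in(0,1)$. Call subdomains $i$ and $j$ *adjacent* if, with $I_0=I_i\cap I_j$,

$$\|x(I_0)\|\ge\beta\|x\|\quad\text{for all }x\in\mathrm{span}[e,T_k^T],\quad k=i,j.\tag{2.1}$$

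The data are *regular* if the graph of adjacent subdomains is connected. The *aspect ratio* $\kappa(T)$ is the largest condition number of the matrices $T(:,I_j)$ after subtraction of their column means.

Replace $T_j$ by an affinely equivalent matrix $U_j$ with $U_je=0$ and singular values in $[c,C]$. Centering, Gram–Schmidt orthogonalization and scaling by powers of two do this over the rationals. Let $\Phi_j$ be the orthogonal projector with null space $\mathrm{span}[e,U_j^T]$. Every $T$ has the decomposition

$$T(:,I_j)=c_je^T+F_jU_j+E_j,\qquad F_j=T(:,I_j)U_j^+,\quad E_j=T(:,I_j)\Phi_j,$$

where $c_j$ is the column mean. Both $F_j=F_j(T)$ and $E_j=E_j(T)$ are linear in $T$.

For adjacent $i,j$, let $V_i$ and $V_j$ be the centered overlap parts of $U_i$ and $U_j$, and set $R_{ij}=V_iV_j^+$. This is the linear part of the one-sided least squares transformation of [16].

**Lemma 2.1** *(a) If all $F_j$ are nonsingular, then $\epsilon(T)=O(\max_j\|F_j^{-1}E_j\|)$.*

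*(b) If $\epsilon(T)\le\delta\le c$, then all $F_j$ are nonsingular, $\|F_j^{-1}E_j\|=O(\delta)$ and $\mathrm{cond}(F_j)=O(\kappa(T))$. For adjacent $i,j$ we have $\|R_{ij}^{\pm1}\|=O(1)$ and*

$$F_j=F_i(I+\Delta_{ij})R_{ij},\qquad\|\Delta_{ij}\|=O(\delta).\tag{2.2}$$

*Proof.* The number $\epsilon_j(T)$ is the distance between the row spaces of $U_j$ and $F_jU_j+E_j$, and $E_jU_j^T=0$. If $F_j$ is singular, the second space either has dimension less than $d$ or contains a nonzero vector orthogonal to the first. The distance is then 1.

Otherwise put $Z_j=F_j^{-1}E_j$. The distance is the sine of the largest principal angle, and the tangent of that angle is

$$\max_{x\ne0}\|x^TZ_j\|/\|x^TU_j\|.$$

This proves (a) and the bound on $Z_j$ in (b). The centered subdomain is $F_j(U_j+Z_j)$ with $U_j+Z_j$ well conditioned, which gives the bound on $\mathrm{cond}(F_j)$.

By (2.1), for $k=i,j$,

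$$\|x^TV_k\|=\min_t\|(U_k^Tx-te)(I_0)\|\ge\beta\|U_k^Tx\|,$$

so $\|V_k^+\|=O(1)$. Centering $T(:,I_0)$ gives $F_i(V_i+O(\delta))=F_j(V_j+O(\delta))$. Multiplying on the right by $V_j^+$, we obtain $F_i^{-1}F_j=R_{ij}+O(\delta)$. By symmetry $F_j^{-1}F_i$ is also bounded. Hence $R_{ij}^{-1}$ is bounded for small $\delta$, and (2.2) follows. ∎

## 3 Computing a Global Embedding

Lemma 2.1 suggests minimizing $\max_j\|F_j^{-1}E_j\|$, which is not convex in $T$. We first estimate the $F_j$ along a spanning tree and then constrain all residuals simultaneously. Convex feasibility is used in a similar way for maximum-norm problems in computer vision [8]. Here the estimates may be poor in the thin directions of a subdomain, so we let each residual lie in the sum of a thin ellipsoid and a small ball.

Put $\mu=K\kappa\epsilon$, and let $C_1,C_2$ be sufficiently large constants, chosen in this order.

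**Algorithm** I. [Gluing by convex programming]

1. Take a spanning tree of the adjacency graph with root 1. Set $H_1=I$, and $H_j=H_iR_{ij}$ when $i$ is the parent of $j$.

2. Find a symmetric $d\times d$ matrix $Q$ of trace 1 such that
$$H_j^TQH_j\succeq\frac{\mathrm{tr}(H_j^TQH_j)}{C_1\kappa^2}\,I\quad\text{for all }j.$$
Take a rational $A$ with $Q\preceq A^TA\preceq4Q$. Set $G_j=AH_j$, and let $g_j$ be its largest absolute entry.

3. Find $T$ and $B_1,\ldots,B_K$ such that, for all $j$,
$$\|F_j(T)G_j^{-1}-I\|\le C_2\mu,\qquad\|B_j\|\le C_2\epsilon,\qquad\|E_j(T)-G_jB_j\|\le C_2\mu\epsilon g_j.$$
Return $T$.

**Theorem 3.1** *There is $c_0>0$ with the following property. Let regular data and numbers $\epsilon>0$, $\kappa\ge1$ be given with $K\kappa\epsilon\le c_0$. If some $T^*$ has $\epsilon(T^*)\le\epsilon$ and $\kappa(T^*)\le\kappa$, then Algorithm I returns in polynomial time a $T$ with $\epsilon(T)=O(\epsilon+K\kappa^2\epsilon^2)$.*

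*Proof.* Write $F_j^*=F_j(T^*)$ and $Z_j^*=(F_j^*)^{-1}E_j(T^*)$, and let $\Delta_{ij}$ be given by (2.2) for $T^*$.

We first show that step 2 is feasible. The matrices $X_j=F_1^*H_j(F_j^*)^{-1}$ satisfy $X_1=I$ and, along the tree,

$$X_j=X_i\,F_i^*(I+\Delta_{ij})^{-1}(F_i^*)^{-1}=X_i(I+O(\kappa\epsilon)).$$

Thus $X_j=I+O(\mu)$ and $\mathrm{cond}(F_1^*H_j)=O(\kappa)$. A multiple of $(F_1^*)^TF_1^*$ therefore satisfies the constraints with a factor 2 to spare. Every feasible $Q$ is positive definite by the constraint for $j=1$, and it gives $\mathrm{cond}(G_j)=O(\kappa)$ for all $j$.

For step 3 consider $T'=A(F_1^*)^{-1}T^*$. It has the same $Z_j^*$ and $\Delta_{ij}$ as $T^*$. The matrices $Y_j=F_j(T')G_j^{-1}$ satisfy $Y_1=I$ and

$$Y_j=Y_i\,G_i(I+\Delta_{ij})G_i^{-1}=Y_i(I+O(\kappa\epsilon)).$$

Hence $Y_j=I+O(\mu)$, and

$$E_j(T')-G_jZ_j^*=(Y_j-I)G_jZ_j^*=O(\mu\epsilon g_j).$$

So $T'$ and $B_j=Z_j^*$ are feasible, again with a factor 2 to spare.

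Now take any feasible point. Write $F_j(T)=YG_j$ and $E_j(T)=G_jB_j+B'$. For small $c_0$ we have $Y^{-1}=I+O(\mu)$, and

$$F_j(T)^{-1}E_j(T)=B_j+G_j^{-1}(Y^{-1}-I)G_jB_j+G_j^{-1}Y^{-1}B'=O(\epsilon+\kappa\mu\epsilon).$$

Lemma 2.1(a) gives the error bound.

Finally, both feasibility problems are convex and have coefficients of polynomial bit length. After translating $T'$ so that its first subdomain has mean zero, the feasible points above have norm at most $2^{P}$, where $P$ is polynomial in the input length. Because of the spare factor, and after enlarging $P$, a ball of radius $2^{-P}$ about each is feasible. In step 2 this ball is taken within the hyperplane $\mathrm{tr}\,Q=1$. The ellipsoid method [6] therefore solves both problems in polynomial time. ∎

In particular, the error is $O(\epsilon)$ with a constant independent of $K$ whenever $K\kappa^2\epsilon\le c_0$.

**Corollary 3.2** *Given regular data and $\epsilon>0$ such that some $T^*$ has $\epsilon(T^*)\le\epsilon$, a $T$ with $\epsilon(T)\le2^{O(K)}\epsilon$ can be computed in polynomial time.*

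*Proof.* Put $\kappa=C^K$ with $C$ large. If $K\kappa\epsilon>c_0$, any $T$ will do, since $\epsilon(T)\le1$. Otherwise transform $T^*$ so that $F_1(T^*)=I$. Then (2.2) gives $\kappa(T^*)\le\kappa$, and Theorem 3.1 applies. ∎

## 4 Constructing Subdomains from a Graph

A *labelled graph* will mean a connected simple graph of degree at most 5 with oriented edges. Each edge $(u,v)$ carries a rational $2\times2$ matrix $R_{uv}$, and the labels and their inverses are bounded by an absolute constant. Nonsingular $2\times2$ matrices $F_v$, called *frames*, are *$\delta$-consistent* if

$$\|F_u^{-1}F_v-R_{uv}\|\le\delta\quad\text{for every edge }(u,v).$$

We associate one subdomain with each vertex. Let $P_0=[e_1,e_2,-e_1-e_2]$. Each edge $(u,v)$ contributes three sample points, with local coordinates $R_{uv}P_0$ in $T_u$ and $P_0$ in $T_v$. For $d=2$ this is the whole construction. For $d>2$, pad these coordinates with zeros, and add $2(d-2)$ points that belong to every subdomain and have local coordinates $\pm e_3,\ldots,\pm e_d$.

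**Lemma 4.1** *These data are regular for some $\beta$ depending only on $d$. Moreover, for $\delta\le c$:*

*(a) Any $\delta$-consistent frames give a $T$ with $\epsilon(T)=O(\delta)$ and $\kappa(T)=O\big(\max_v(1+\|F_v\|)(1+\|F_v^{-1}\|)\big)$.*

*(b) Any $T$ with $\epsilon(T)\le\delta$ gives $O(\delta)$-consistent frames.*

*Proof.* Each $T_v$ is centered and has bounded size and bounded entries. For each incident edge, the rows of $[e,T_v^T]$ in the corresponding overlap have smallest singular value at least $c$. This proves (2.1) for every edge, and we may take $U_v=T_v$.

For (a), place the points of the edge $(u,v)$ at the columns of $F_vP_0$, padded with zeros. Place the common points at $\pm e_k$. Then $T(:,I_v)=\mathrm{diag}(F_v,I)(T_v+O(\delta))$, and both bounds follow.

For (b), Lemma 2.1 gives $d\times d$ matrices $\hat F_v$ with $\hat F_u^{-1}\hat F_v=\mathrm{diag}(R_{uv},I)+O(\delta)$. This settles $d=2$.

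For $k\ge3$, let $w_k$ be half the difference of the two columns of $T$ that have local coordinates $e_k$ and $-e_k$. Then $w_k=\hat F_v(e_k+O(\delta))$ for every $v$. Replacing the last $d-2$ columns of $\hat F_v$ by the $w_k$ therefore multiplies it on the right by $I+O(\delta)$. After a common change of basis, $w_k=e_k$. All the matrices are now block triangular, and their leading $2\times2$ blocks are the required frames. ∎

For $d=2$, every subdomain has at most 15 points, every point lies in exactly two subdomains, and every nonempty overlap satisfies (2.1).

Both lower bounds rest on the identity

$$D^r\,S(2^{-r}t)\,D^{-r}=S(t),\qquad D=\begin{bmatrix}1&0\\0&1/2\end{bmatrix},\quad S(t)=\begin{bmatrix}1&t\\0&1\end{bmatrix}.\tag{4.1}$$

Thus a path with $r$ labels $D$ followed by $r$ labels $D^{-1}$ acts as a hinge. Its end frames can differ by the shear $S(t)$ at the cost of an error $2^{-r}|t|$ on one edge. With $\mathrm{diag}(1/2,1)$ in place of $D$ we get a hinge for $S(t)^T$. A *link of depth $r$* consists of four hinges in series, of types $S^T,S,S^T,S$, and has $8r$ edges.

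**Lemma 4.2** *Let $F,F'$ be the end frames of a link of depth $r$, and let $H=F^{-1}F'$.*

*(a) If $\det H=1$, the inner frames can be chosen so that the link is $O(\|H\|^22^{-r})$-consistent.*

*(b) If the link is $\delta$-consistent with $\delta\le1/10$, then $\|H^{\pm1}\|\le3^{8r}$.*

*Proof.* For (a), the first column of $H$ has length at least $1/\|H\|$. So for one choice of $t_0=\pm1$, the matrix $H'=S(-t_0)^TH$ has $|h'_{21}|\ge1/\|H\|$. Direct multiplication shows that

$$H=S(t_0)^T\,S\Big(\frac{h'_{11}-1}{h'_{21}}\Big)\,S(h'_{21})^T\,S\Big(\frac{h'_{22}-1}{h'_{21}}\Big).$$

All four parameters are $O(\|H\|^2)$, and we apply (4.1) to each hinge. For (b), each of the $8r$ transitions and its inverse has norm at most 3. ∎

## 5 An Exponential Lower Bound

We reduce from *cyclic ordering*, which is NP-complete [3]. The input consists of $M$ ordered triples of distinct elements of $\{1,\ldots,n\}$. The question is whether the elements can be arranged on a circle so that every triple appears counterclockwise. We may assume that $n\le3M$ and that $M$ is large. Our circle will be the set of lines through the origin of $\mathcal R^2$.

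**Theorem 5.1** *For each $d\ge2$ there are $\beta,\delta_0>0$ such that, for every $0<\eta<1$, it is NP-hard to distinguish the following two cases for regular data with $K$ subdomains:*

*(i) some $T^*$ has $\epsilon(T^*)\le2^{-K^{1-\eta}}$;*

*(ii) every $T$ has $\epsilon(T)>\delta_0$.*

*This holds even if all subdomains have bounded size and all local coordinates lie in $\{0,\pm\frac12,\pm1,\pm2\}$.*

*Proof.* Fix an integer $h>2/\eta$, and put $r=M^h$ and $\ell=200Mr$. Let

$$W_1=I,\qquad W_2=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad W_3=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

These have determinant 1, and their first columns have angles $0,\pi/4,\pi/2$.

For each triple take a *center* vertex with three outgoing paths, called *arms*. The $k$-th arm belongs to the $k$-th element of the triple. Its first edge has label $W_k$, and its remaining $\ell$ edges have label $D$. Join consecutive centers by links of depth $r$. For each element, also join the ends of its arms consecutively by links of depth $r$. This gives a labelled graph with $K=O(M^2r)$ vertices, to which we apply section 4.

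Suppose first that a cyclic ordering exists. Represent the elements by $n$ equally spaced lines in that order. For a triple, choose unit vectors $p,p',p''$ on its lines with angles $\phi<\phi'<\phi''<\phi+\pi$. Then $p'=\alpha p+\alpha''p''$ with $\alpha,\alpha''\in[2/n,n/2]$. Give the center the frame $G$ obtained by scaling $[\alpha p,\alpha''p'']$ to determinant 1. Then $\|G\|\le n^{O(1)}$, and $GW_ke_1$ lies on the line of the $k$-th element.

Continue along each arm without error, so that it ends at $GW_kD^\ell$. For two arms of the same element, the matrix $H=(GW_k)^{-1}G'W_{k'}$ is upper triangular, with determinant 1 and norm $n^{O(1)}$. Their end frames differ by $D^{-\ell}HD^\ell$, which has the same diagonal as $H$ and an off-diagonal entry smaller by the factor $2^{-\ell}$. Frames at consecutive centers also differ by a matrix of determinant 1 and norm $n^{O(1)}$. Lemmas 4.2(a) and 4.1(a) now give

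$$\epsilon(T^*)\le n^{O(1)}2^{-r}\le2^{-K^{1-\eta}},$$

since $(h+2)(1-\eta)<h$. This is case (i).

Conversely, suppose that $\epsilon(T)\le\delta_0$. For small $\delta_0$, Lemma 4.1(b) gives $10^{-3}$-consistent frames. Normalize the frame of the first center to $I$. Every transition has positive determinant, and hence so has every frame. Put $\Lambda=3^{8Mr}$. By Lemma 4.2(b),

$$\|G^{\pm1}\|\le\Lambda,\qquad\|F^{-1}F'\|\le\Lambda\tag{5.1}$$

for every center frame $G$ and any two end frames $F,F'$ of the same element.

We use the standard invariant cone argument. A matrix within $10^{-3}$ of $D$ maps the cone $\{(x,y):|y|\le|x|/100\}$ into itself and multiplies $|x|$ by at least $0.99$ there. Its determinant is at most $0.51$. Consequently the end frame $F$ of the $k$-th arm at $G$ and its first column $q=Fe_1$ satisfy

$$\|q\|\ge c\Lambda^{-1}0.99^\ell,\qquad\det F\le C\Lambda^20.51^\ell.\tag{5.2}$$

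Also, the line of $G^{-1}q$ is within angle $0.1$ of the line of $W_ke_1$.

The three lines $G^{-1}q$ of a triple are thus counterclockwise, and the sines of their mutual angles are at least $1/2$. The matrix $G$ preserves cyclic order and reduces a sine by at most the factor $\mathrm{cond}(G)\le\Lambda^2$. So the three lines $q$ are counterclockwise, with mutual angles at least $\Lambda^{-2}/2$.

For two arms of the same element, on the other hand,

$$|\det(q,q')|=\det F\cdot|(F^{-1}F')_{21}|.$$

By (5.1) and (5.2), the sine of the angle between their lines is at most

$$C\Lambda^5\big(0.51/0.99^2\big)^\ell\le C\Lambda^5\,0.53^{200Mr}\le C\Lambda^{-3}.$$

Assign to each element the line of its first arm. This moves each line of a triple by far less than the separation within that triple, so all triples remain counterclockwise. Breaking ties by a small perturbation gives a cyclic ordering. Thus (ii) holds whenever no cyclic ordering exists. ∎

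For rational $T$, the value $\epsilon(T)$ can be approximated in polynomial time. Applying the theorem with $\eta/2$ therefore shows that, unless P = NP, no polynomial-time method guarantees error $2^{K^{1-\eta}}\epsilon$ on regular data. This covers successive gluing, recursive gluing, and computing eigenvectors of the full alignment matrix.

## 6 Sharpness of the Error Bound

The actual subdomains in section 5 are exponentially thin. We now take $\kappa$ polynomial in $K$ and work inside the range of Theorem 3.1. A hinge can then move only by a small amount $\theta$. We need a hard system of equations whose intended solutions all lie within $O(\theta)$ of a known point.

We start from *positive one-in-three satisfiability*, which is NP-complete [4, problem LO4]. Given triples of distinct indices, it asks for signs $s_i=\pm1$ with $s_i+s_j+s_k=-1$ on every triple.

The system below is a rank-two matrix completion problem. Hardness of low-rank completion is known [7, 12], and encoding arithmetic by incidences goes back to von Staudt. What we need in addition is the relation between the two scales $\theta$ and $\theta^2$.

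**Lemma 6.1** *From an instance of positive one-in-three satisfiability and a rational $0<\theta\le1/10$, one can construct a connected system of $M$ equations $\det(p,q)=m$ in unknown vectors of $\mathcal R^2$. Here $m\in[1,5]$, and $M$ is linear in the instance size and independent of $\theta$. Each unknown $p$ has a known nominal value $\bar p$ from a fixed finite set of nonzero rational vectors, and $\det(\bar p,\bar q)=m+O(\theta)$ also lies in $[1,5]$. Moreover:*

*(a) If the instance is satisfiable, there is an exact solution with $p=\bar p+O(\theta)$ for all $p$.*

*(b) If all equations can be satisfied with relative error at most $c\theta^2$, the instance is satisfiable.*

*Proof.* Abbreviate $\det(p,q)$ to $p\wedge q$, and put $\rho=(4-\theta)/3$. Take unknowns $o,o',z$ with

$$o\wedge o'=o\wedge z=1,\qquad z\wedge o'=\rho.$$

For each variable $i$ take $a_i,a_i',b_i,b_i'$ with

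$$o\wedge b_i=o\wedge b_i'=b_i'\wedge b_i=1,\qquad a_i\wedge o'=a_i'\wedge o'=a_i'\wedge a_i=1,$$

$$a_i\wedge b_i=2-\theta^2,\qquad a_i'\wedge b_i'=5-\theta^2.$$

For each triple $(i,j,k)$ take new unknowns $g,w,w'$ with $o\wedge g=1$ and

$$(w\wedge b_i,\ w\wedge g,\ w\wedge b_j')=(1,2,3),\qquad(w'\wedge b_k,\ w'\wedge z,\ w'\wedge g)=(1,3,4).\tag{6.1}$$

For (a), let $o=e_1$, $o'=e_2$ and $z=(\rho,1)$. With $x_i=1+\theta s_i$ and $y_i=1-\theta s_i$, let

$$b_i=(x_i,1),\quad b_i'=(x_i+1,1),\quad a_i=(1,-y_i),\quad a_i'=(1,-y_i-1).$$

For a triple let $g=(\xi,1)$, where $\xi=(x_i+x_j+1)/2$. As $w$ varies, $x\mapsto w\wedge(x,1)$ ranges over all affine functions. Now $\xi$ is the midpoint of $x_i$ and $x_j+1$, and $\rho=(x_k+2\xi)/3$ because the triple is satisfied. So (6.1) has a solution, with $w=(-1,-2)+O(\theta)$ and $w'=(-5,-6)+O(\theta)$. The nominal values are those at $\theta=0$. They do not depend on the signs, and they solve the system with $\theta=0$ for every instance.

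For (b), let the relative errors be at most $\gamma\le c\theta^2$. Apply a linear map so that $o=e_1$ and $o'=e_2$. Rescale $z,g,b_i,b_i'$ to have second coordinate 1, and $a_i,a_i'$ to have first coordinate 1. All relative errors remain $O(\gamma)$.

For one variable write $b=(x,1)$, $b'=(x',1)$, $a=(1,-y)$ and $a'=(1,-y')$. Up to errors $O(\gamma)$,

$$x'-x=1,\qquad y'-y=1,\qquad xy=1-\theta^2,\qquad x'y'=4-\theta^2.$$

Expanding $x'y'-xy$ gives

$$(1+O(\gamma))x+(1+O(\gamma))y=2+O(\gamma).$$

Since $xy>0$, both $x$ and $y$ are positive and bounded, and $x+y=2+O(\gamma)$. It follows that $(x-1)^2=\theta^2+O(\gamma)$. Hence $x_i=1+\theta s_i+O(\gamma/\theta)$ for some signs $s_i$.

For a triple write $g=(\xi,1)$. Taking ratios of differences in (6.1) gives

$$\xi=\tfrac12(x_i+x_j+1)+O(\gamma),\qquad\rho=\tfrac13(x_k+2\xi)+O(\gamma).$$

Therefore $s_i+s_j+s_k+1=O(\gamma/\theta^2)$. The left side is an integer, so it vanishes when $c$ is small. ∎

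**Theorem 6.2** *Let $d\ge2$, with $\beta$ as in Lemma 4.1. Fix rationals $a,b,\eta$ with $a>0$, $a+1<b<2a+1$ and $0<\eta<2a+1-b$. Put $\kappa=K^a$ and $\epsilon=K^{-b}$. It is NP-hard to distinguish the following two cases for regular data with $K$ subdomains of bounded size:*

*(i) some $T^*$ has $\epsilon(T^*)\le\epsilon$ and $\kappa(T^*)\le\kappa$;*

*(ii) every $T$, whatever its aspect ratio, has $\epsilon(T)>K^{1-\eta}\kappa^2\epsilon^2$.*

*Proof.* Take the system of Lemma 6.1, with $M$ large and with $\theta$ to be chosen below. Let $r$ and $\ell$ be positive integers. For a nonzero vector $p$ put $B(p)=[p,\ p^\perp/\|p\|^2]$, where $p^\perp$ is $p$ rotated by $\pi/2$. Thus $\det B(p)=1$.

For each equation $\det(p,q)=m$ take a center with two outgoing arms, one for $p$ and one for $q$. The first edge of the arm for $x\in\{p,q\}$ has label

$$W_x=[\bar p,\bar q]^{-1}B(\bar x)\,\mathrm{diag}\big(1,\det(\bar p,\bar q)/m\big).$$

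These labels and their inverses are bounded, and

$$W_pe_1=e_1,\qquad W_qe_1=e_2,\qquad\det W_x=1/m.\tag{6.2}$$

Each arm continues with $r$ edges labelled $D$ and then $\ell$ edges labelled $I$. Join the ends of all arms of the same unknown in a path with labels $I$. The result is a labelled graph with $K=M(2r+2\ell+3)$ vertices.

Suppose that the instance is satisfiable, and take the solution in Lemma 6.1(a). Give each center the frame $[p,q]$. By (6.2), the matrix $[p,q]W_x$ has first column $x$ and determinant 1. It also equals $B(\bar x)+O(\theta)$. Hence it is $B(x)S(t)$ with $t=O(\theta)$.

Follow the $r$ edges labelled $D$ without error. By (4.1) we arrive at $B(x)D^rS(2^{-r}t)$. Remove this shear in $\ell$ equal steps along the rest of the arm. All arms of $x$ then end at the same frame $B(x)D^r$. Every frame has norm $O(1)$ and an inverse of norm $O(2^r)$. Lemma 4.1(a) gives

$$\epsilon(T^*)\le C\theta2^{-r}/\ell,\qquad\kappa(T^*)\le C2^r.\tag{6.3}$$

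Conversely, suppose that $\epsilon(T)\le\delta$ with $K\delta\le c$, and take $O(\delta)$-consistent frames. Put $\nu_v=m$ at the center of an equation with right side $m$. Put $\nu_v=2^{-k}$ at an arm vertex preceded by $k$ labels $D$. Then $\det R_{uv}=\nu_v/\nu_u$ on every edge. Since the graph is connected, a common left multiplication of the frames makes

$$\det F_v=\nu_v(1+O(K\delta))\quad\text{for all }v.$$

Define each unknown to be the first column of the end frame of its first arm. A center for $\det(p,q)=m$ is joined to the vertex defining $p$ by an edge labelled $W_p$, followed by at most $K$ edges labelled $D$ or $I$. Only edges labelled $I$ may be traversed backwards. Both $D$ and $I$ have norm 1 and fix $e_1$, so errors along this path only add. The same holds for $q$. If $G$ is the frame of the center, (6.2) gives

$$p=G(e_1+O(K\delta)),\qquad q=G(e_2+O(K\delta)).$$

Thus $\det(p,q)=m(1+O(K\delta))$. By Lemma 6.1(b), an unsatisfiable instance has

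$$\epsilon(T)>c\theta^2/K\quad\text{for every }T.\tag{6.4}$$

It remains to choose the parameters. Fix an integer $h>2/\eta$, and set $K=M(2M^h+3)$. Choose $r$ so that $2^r$ is within a constant factor of $\kappa$ and the second bound in (6.3) is at most $\kappa$. Set $\ell=M^h-r$. Since $r$ is logarithmic in $K$, we have $\ell\ge cK/M$ for large $M$.

Choose $\theta$ to be a power of two within a constant factor of $\ell\kappa\epsilon$, small enough that the first bound in (6.3) is at most $\epsilon$. Since $b>a+1$, we have $\theta\le1/10$ for large $M$. Satisfiable instances now give (i). For unsatisfiable instances, (6.4) gives

$$\epsilon(T)>cK\kappa^2\epsilon^2/M^2\ge K^{1-\eta}\kappa^2\epsilon^2,$$

which is (ii). The construction takes polynomial time. ∎

Theorems 3.1 and 6.2 together describe the whole range $\kappa=K^a$, $\epsilon=K^{-b}$ with $b>a+1$, for regular data with $d\ge2$ and $\beta$ as in Lemma 4.1. If $b\ge2a+1$, polynomial-time gluing loses only a constant factor. If $b<2a+1$, it loses at most the factor $O(K\kappa^2\epsilon)$, and unless P = NP the exponent of this loss cannot be improved. We leave open the case of polynomial $\kappa$ with $K\kappa\epsilon$ large, and the case of subdomains cut from a nearest-neighbor graph.
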